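\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\pagestyle{plain}

\title{Multi-Server PIR with Coded Side Information:\\
Corrected Statements and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Private Information Retrieval with Coded Side Information (PIR-CSI), in which a user who holds one linear combination of $M$ out of $K$ messages privately retrieves a message from $N\geq 2$ servers. For a demand outside the combination, Kazemi, Karimi, Heidarzadeh, and Sprintson stated that the server-symmetric capacity is $(1+1/N+\dots+1/N^{r-1})^{-1}$, where $r=\lceil K/(M+1)\rceil$. This is false in general, and we exceed that rate whenever $M+1$ does not divide $K$.

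We give short proofs of two corrected statements, for queries that do not depend on the message contents. (i) The formula holds for all $K$ and $M$ if symmetry is required of every realization of the queries, and not only of their distribution. (ii) If $M+1$ divides $K$, it holds with no symmetry assumption, provided that the cost is the sum of the downloads from the servers rather than their joint entropy. For a demand inside the combination, $3\leq M\leq K-1$, and field size at least $3$, the stated capacity $N/(N+1)$ can also be exceeded. It is correct under the symmetry in (i) and the cost in (ii).
\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user download one of $K$ messages, replicated on $N$ servers, so that no server learns which one was wanted. Sun and Jafar~\cite{SJ} showed that the best download rate is $R(K)$, where
\[
R(x)\triangleq\frac{1-1/N}{1-1/N^{x}}.
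\]
For an integer $x\geq 1$, this equals $(1+1/N+\dots+1/N^{x-1})^{-1}$.

Side information that is unknown to the servers can raise the rate. In \emph{PIR with Side Information (PIR-SI)} the user holds $M$ messages, and Kadhe et al.~\cite{Kadhe} achieved the rate $R(K/(M+1))$ when $M+1$ divides $K$. In \emph{PIR with Coded Side Information (PIR-CSI)} the user holds only one linear combination of $M$ messages, which either omits the demand (Model~I) or involves it (Model~II). The single-server case was solved in~\cite{HKS18,HKS21}. For several servers, Kazemi et al.~\cite{KKHS} stated that the capacity of server-symmetric protocols is $R(\lceil K/(M+1)\rceil)$ in Model~I. For Model~II they stated the value $1$ if $M\in\{2,K\}$, and $R(2)=N/(N+1)$ otherwise.

Li and Gastpar~\cite{LG} had claimed the bound $R(\lceil K/(M+1)\rceil)$ for PIR-SI. Wang, Heidarzadeh, and Sprintson~\cite{WHS} exceeded it whenever $M+1$ does not divide $K$, and left open whether it holds in the divisible case~\cite[Remark~3]{WHS}. The recent work~\cite{HB} also notes the lack of a general converse. For $M=1$, PIR-SI coincides with Model~I, so the scheme of~\cite{WHS} already contradicts~\cite[Theorem~1]{KKHS}; see Example~\ref{ex:counter}.

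\subsection{Main Contributions}

The two theorems of~\cite{KKHS} cannot be proved at their stated strength, because both are false. We prove corrected versions, assuming that the queries do not depend on the message contents and, in Model~II, that the field has at least three elements.

First, both formulas hold for all $K$ and $M$ once the servers are required to be symmetric for each realization of the queries. The converse then concerns a single fixed query and takes a few lines. One protocol, which uses only uniform random choices, covers both models.

Second, we keep the original notion of symmetry and find exactly when the formulas are right: in Model~I if and only if $M+1$ divides $K$, and in Model~II if and only if $M\in\{2,K\}$. The main step is the upper bound $R(K/(M+1))$ for arbitrary Model~I protocols, which to our knowledge is new. We prove it by revealing each message with probability $t$ and integrating one inequality in $t$. It also answers the question of~\cite{WHS}.

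These statements measure the cost by the total download, as in~\cite{WHS}, whereas~\cite{KKHS} uses the joint entropy of the answers. All our protocols and counterexamples, and the first correction for Model~I, are valid for both costs. The bound $R(K/(M+1))$ and the Model~II bound $N/(N+1)$ are proved only for the total download.

The proofs are self-contained. They borrow the basic entropy inequality from~\cite{SJ}, a greedy argument from~\cite{Kadhe}, super-messages from~\cite{Kadhe,HKS18,HKS21,KKHS}, and the PIR code of Tian, Sun, and Chen~\cite{TSC}.

\section{Problem Formulation}

Random variables are written in bold, and $[K]=\{1,\dots,K\}$. Fix a prime $q$. Each of $N\geq 2$ servers stores independent uniform messages $\bX_1,\dots,\bX_K\in\F_{q^m}$, which we view as vectors over $\F_q$. Let $L=m\log_2 q$ and $\bX_T=(\bX_i)_{i\in T}$.

An \emph{instance} $I=(W,S,C)$ consists of a demand index $W\in[K]$, an $M$-subset $S$ of $[K]$, and coefficients $C=(c_i)_{i\in S}$ in $\F_q^\times$. The user knows $\bY=\sum_{i\in S}c_i\bX_i$ and wants $\bX_W$. The instance $\bI$ is independent of the messages. It is uniform subject to $W\notin S$ in Model~I (the PIR-CSI--I problem), and subject to $W\in S$ in Model~II (the PIR-CSI--II problem).

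The user generates discrete queries $\bQ_1,\dots,\bQ_N$ from the instance and private randomness. This is the convention of~\cite{HKS21,WHS}. The formulation in~\cite{KKHS} also lets the queries depend on the value of $\bY$; our converses do not cover that case. Server $n$ returns a function $\bA_n$ of $\bQ_n$ and the messages. A protocol must meet two conditions.

\emph{\textbf{Recoverability condition:}} The instance, the queries, the answers, and $\bY$ determine $\bX_{\bW}$.

\emph{\textbf{Privacy condition:}} Each $\bQ_n$ is independent of $\bW$. Equivalently, $(\bQ_n,\bA_n,\bX_{[K]})$ is independent of $\bW$.

As in~\cite{KKHS}, a protocol is \emph{server-symmetric} if, given any instance, the distribution of $(\bQ_n,\bA_n,\bX_{[K]})$ does not depend on $n$. This is a weak requirement, since it can be met by assigning the servers their roles at random. Call a tuple $(Q_1,\dots,Q_N)$ \emph{admissible} for an instance if it has positive probability given that instance. A server-symmetric protocol is \emph{strongly symmetric} if the answers to every fixed admissible tuple satisfy
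\begin{equation}\label{eq:strong}
H(\bA_1|\bV)=\dots=H(\bA_N|\bV)
\end{equation}
for every (possibly empty) collection $\bV$ of $\F_q$-linear combinations of the messages.

The \emph{total download} and the \emph{joint entropy cost} of a protocol are
\[
D\triangleq\max_I\sum_{n=1}^N H(\bA_n|\bQ_n,\bI=I),
\qquad
D'\triangleq\max_I H(\bA_1,\dots,\bA_N|\bI=I).
\]
The \emph{rate} is $L/D$ unless we say ``under $D'$,'' in which case it is $L/D'$. The \emph{capacity} of a class of protocols is the supremum of the rates over the class and over $m$. Note that $D'\leq D+\max_I H(\bQ_1,\dots,\bQ_N|\bI=I)$. In our protocols the last term is a constant and $m$ can be arbitrarily large, so all our lower bounds on capacity also hold under $D'$.

\section{Main Results}

Theorems~\ref{thm:I} and~\ref{thm:II} correct the theorems with the same numbers in~\cite{KKHS}.

\begin{theorem}\label{thm:I}
Consider the PIR-CSI--I problem with $N\geq 2$ and $0\leq M\leq K-1$, and let $r=\lceil K/(M+1)\rceil$.
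\begin{itemize}
\item[(a)] The strongly symmetric capacity, under either $D$ or $D'$, is
\[
R(r)=\left(1+\frac1N+\dots+\frac{1}{N^{r-1}}\right)^{-1}.
\]
\item[(b)] The server-symmetric capacity $\mathrm{C}_{\mathrm I}$ under $D$ satisfies
\[
R(r)\left(1+\frac{r(M+1)-K}{KN^r}\right)\leq \mathrm{C}_{\mathrm I}\leq R\!\left(\frac{K}{M+1}\right).
\]
Hence $\mathrm{C}_{\mathrm I}=R(r)$ if and only if $M+1$ divides $K$. The upper bound needs no symmetry, and the lower bound also holds under $D'$.
\end{itemize}
\end{theorem}

The proof of the upper bound in (b) remains valid if the user knows all of $\bX_S$. Such a user can also form $\bY$. So the PIR-SI capacity, with unrestricted message length, is $R(K/(M+1))$ whenever $M+1$ divides $K$.

The following special case of the scheme of~\cite{WHS} shows where the argument of~\cite{KKHS} fails.

\begin{example}\label{ex:counter}
Let $N=2$, $K=3$, and $S=\{s\}$, and let $u$ be the index other than $W$ and $s$. The user makes the two requests
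\[
(\text{nothing},\ X_W+X_s)\ \text{ with probability }\tfrac23,
\qquad
(X_s+X_u,\ X_1+X_2+X_3)\ \text{ with probability }\tfrac13,
\]
and assigns them to the servers in random order. Either pair yields $X_W$. Given $W$, and averaging over $s$, a server is asked for each of the four possible sums with probability $1/6$. The protocol is therefore private and server-symmetric. Its rate is $3/4$, while $R(2)=2/3$.

Lemma~1 of~\cite{KKHS} asserts that the query distribution of any instance is shared by some instance with any other given demand. Here, given the instance, the sums $X_W+X_s$, $X_s+X_u$, and $X_W+X_u$ have probabilities $1/3$, $1/6$, and $0$, so this distribution determines $W$. Privacy equates the distributions only after averaging over $(S,C)$.
\end{example}

\begin{theorem}\label{thm:II}
Consider the PIR-CSI--II problem with $N\geq 2$, $q\geq 3$, and $2\leq M\leq K$.
\begin{itemize}
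\item[(a)] The strongly symmetric capacity under $D$ is $1$ for $M\in\{2,K\}$, and $N/(N+1)$ for $3\leq M\leq K-1$.
\item[(b)] The server-symmetric capacity, under either $D$ or $D'$, is $1$ for $M\in\{2,K\}$, and at least $\frac{N}{N+1}\left(1+\frac{1}{KN^2}\right)$ for $3\leq M\leq K-1$.
\end{itemize}
\end{theorem}

We do not determine the exact server-symmetric capacity in the cases where it exceeds the value stated in~\cite{KKHS}.

\section{The PIR-CSI--I Problem}

All our converses use recoverability only through the following standard inequality~\cite{SJ}, which holds in both models.

\begin{lemma}\label{lem:basic}
Let $\bA_1,\dots,\bA_N$ be the answers to a fixed tuple that is admissible for $(W,S,C)$. Let $\bV$ be a function of the messages that determines $\bY$ and is independent of $\bX_W$. Then, for every $k\in[N]$,
\[
\sum_{n=1}^N H(\bA_n|\bV)\geq H(\bA_1,\dots,\bA_N|\bV)\geq L+H(\bA_k|\bV,\bX_W).
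\]
\end{lemma}

\begin{proof}
The first inequality is subadditivity. Since the answers and $\bV$ determine $\bX_W$, the middle term equals $H(\bX_W|\bV)+H(\bA_1,\dots,\bA_N|\bV,\bX_W)$. Finally, $H(\bX_W|\bV)=L$.
\end{proof}

\subsection{Converse Proof for Theorem~\ref{thm:I}(a)}

We apply the single-server greedy argument of~\cite{Kadhe} to one query. Fix an instance $(W,S,C)$ and an admissible tuple. The function $g(T)\triangleq H(\bA_1|\bX_T)$ depends only on $Q_1$.

Let $T\neq[K]$ and pick $w\notin T$. By privacy, $Q_1$ is also the first entry of a tuple admissible for some instance $(w,S',C')$. Applying Lemma~\ref{lem:basic} and~\eqref{eq:strong} to that tuple, with $\bV=\bX_{T\cup S'}$, gives
\[
N g(T)\geq N g(T\cup S')\geq L+g(T\cup S'\cup\{w\}).
\]
This step adds at most $M+1$ indices to $T$. Since $(r-1)(M+1)<K$, we can take it $r-1$ times starting from $T=S\cup\{W\}$. Together with Lemma~\ref{lem:basic} for the original tuple and $\bV=\bX_S$, this yields
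\[
H(\bA_1,\dots,\bA_N)\geq L+g(S\cup\{W\})\geq L+\frac LN+\dots+\frac{L}{N^{r-1}}.
\]
Averaging over the admissible tuples shows that both $D$ and $D'$ are at least $L/R(r)$. \qed

\subsection{Converse Proof for Theorem~\ref{thm:I}(b)}

Consider an arbitrary protocol. For $T\subseteq[K]$, define
\[
h_I(T)\triangleq\frac{1}{NL}\sum_{n=1}^N H(\bA_n|\bQ_n,\bX_T,\bI=I),
\qquad
h(T)\triangleq\E\,h_{\bI}(T).
\]
Both are non-increasing in $T$. Also, $h([K])=0$ and $D\geq NL\,h(\emptyset)$. The $n$th summand is the mean, given $\bI=I$, of a function of $\bQ_n$ that does not depend on $I$. Privacy therefore gives
\begin{equation}\label{eq:privacy}
\E[h_{\bI}(T)\mid\bW=w]=h(T)\qquad\text{for all $w$ and $T$.}
\end{equation}

If $S\subseteq T$ and $W\notin T$, then Lemma~\ref{lem:basic} with $\bV=\bX_T$, averaged over $k$ and the queries, reads $Nh_I(T)\geq 1+h_I(T\cup\{W\})$. Hence, for every $T$ with $W\notin T$,
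\begin{equation}\label{eq:step}
h_I(T)-h_I(T\cup\{W\})\geq \mathbf{1}_{\{S\subseteq T\}}\bigl(1-(N-1)h_I(T\cup S)\bigr),
\end{equation}
where the case $S\not\subseteq T$ is just monotonicity.

Now let $\bT$ be independent of $\bI$ and contain each index independently with probability $t\in[0,1]$. Put
\[
f(t)\triangleq\E\,h(\bT),\qquad
f_0(t)\triangleq\E\,h(\bT\setminus\{\bW\}),\qquad
f_1(t)\triangleq\E\,h(\bT\cup\{\bW\}).
\]
By~\eqref{eq:privacy}, replacing $h$ with $h_{\bI}$ does not change $f_0$ or $f_1$. Apply~\eqref{eq:step} to $\bT\setminus\{\bW\}$ and take expectations. Given the instance, the event $S\subseteq\bT$ has probability $t^M$ and is independent of the set $\bT\cup S$. Since $h_I(T\cup S)\leq h_I(T)$, we obtain
\begin{equation}\label{eq:avg}
f_0-f_1\geq t^M\bigl(1-(N-1)f_0\bigr).
\end{equation}

We also have
\begin{equation}\label{eq:russo}
f=f_0-t(f_0-f_1),\qquad f'=-K(f_0-f_1).
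\end{equation}
The first identity follows by conditioning on whether $\bW\in\bT$. The second is the Margulis--Russo formula~\cite{Russo}. To verify it, give each index $w$ its own probability $t_w$. Then $\E\,h(\bT)$ is affine in $t_w$ with slope $\E[h(\bT\cup\{w\})-h(\bT\setminus\{w\})]$, and $f'$ is the sum of these $K$ slopes.

Let $G=1-(N-1)f$, $p=1+(N-1)t^{M+1}$, and $\kappa=K/(M+1)$. By the first identity in~\eqref{eq:russo}, inequality~\eqref{eq:avg} says that $(f_0-f_1)\,p\geq t^MG$. Multiplying by $(N-1)K$ and using the second identity gives
\[
G'p\geq\kappa\,p'G.
\]
Thus $G/p^{\kappa}$ is non-decreasing on $[0,1]$. Comparing its values at $t=0$ and $t=1$ gives $1-(N-1)h(\emptyset)\leq N^{-\kappa}$, and so $D\geq NL\,h(\emptyset)\geq L/R(\kappa)$. \qed

\subsection{Achievability Proof for Theorem~\ref{thm:I}(a)}

We form super-messages in the manner of the Modified Partition-and-Code protocol of~\cite{HKS21}. Arrange the \emph{positions} $1,\dots,K$ on a cycle and cover them with the \emph{blocks}
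\[
P_a=\{(a-1)(M+1)+1,\dots,a(M+1)\}\pmod K,\qquad a\in[r].
\]
We say that block $a$ \emph{serves} the positions in $P_a$. Exactly $d=r(M+1)-K$ positions are served by two blocks, and the others by one.

Suppose the user has chosen, independently of the instance, a position $j$ and a block $b$ serving it. The user draws a permutation $\pi$ of $[K]$ uniformly subject to $\pi(j)=W$ and $\pi(P_b\setminus\{j\})=S$. The user also sets $\gamma_i=c_i$ for $i\in S$, and draws the remaining entries of $\gamma\in(\F_q^\times)^K$ uniformly. The \emph{super-messages} are
\[
Z_a=\sum_{i\in\pi(P_a)}\gamma_iX_i,\qquad a\in[r].
\]
We need only two properties of this construction.
\begin{itemize}
\item[(P1)] The user can compute $X_W$ from $Z_b$ and $Y$.
\item[(P2)] Given $(W,j,b)$, the pair $(\pi,\gamma)$ is uniform subject to $\pi(j)=W$.
\end{itemize}
The first holds because $Z_b=\gamma_WX_W+Y$. The second holds because $(S,C)$ is uniform given $W$.

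To retrieve $Z_b$, we run the code of~\cite{TSC} once for each shift of its random key.

\medskip
\textbf{Protocol A:}

\emph{\textbf{Step 1:}} Choose $j\in[K]$ uniformly, let $b$ be the first block serving $j$, and draw $(\pi,\gamma)$.

\emph{\textbf{Step 2:}} Take $m$ divisible by $(N-1)N^r$. Cut all messages in the same way into $N^r$ equal segments indexed by $y\in\Z_N^r$, and cut each segment into $N-1$ equal pieces. This cuts $Z_a$ into pieces $Z_a(y,k)$ with $k\in\Z_N\setminus\{0\}$. Set $Z_a(y,0)=0$.

\emph{\textbf{Step 3:}} Draw $z\in\Z_N^r$ uniformly, and obtain $z^{(n)}$ by adding $n$ to its $b$th coordinate. Server $n$ receives $(\pi,\gamma,z^{(n)})$ and returns
\begin{equation}\label{eq:answer}
\sum_{a=1}^r Z_a\bigl(y,\,y_a+z^{(n)}_a\bigr)
\end{equation}
for every $y$ except $y=-z^{(n)}$, for which the sum is zero.

\begin{example}
Let $N=r=2$, $b=1$, and $z=(1,0)$, and write $Z_a^y$ for $Z_a(y,1)$. The first server returns $Z_1^{10}$, $Z_2^{01}$, and $Z_1^{11}+Z_2^{11}$. The second returns $Z_1^{00}$, $Z_2^{11}$, and $Z_1^{01}+Z_2^{01}$. These six pieces give the four pieces of $Z_1$.
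\end{example}

\begin{lemma}\label{lem:A}
For any $r$ blocks that together serve all positions and satisfy (P1) and (P2), Protocol~A is recoverable, private, and strongly symmetric, and its rate is at least $R(r)$.
\end{lemma}

\begin{proof}
For a fixed $y$, the $N$ sums~\eqref{eq:answer} differ only in the term $a=b$, which runs through zero and all $N-1$ pieces of segment $y$ of $Z_b$. Subtraction gives $Z_b$, and (P1) gives $X_W$. The download consists of $N(N^r-1)$ pieces of $L/((N-1)N^r)$ bits each, which is $L/R(r)$ bits.

Since $j$ is uniform, (P2) shows that $(\pi,\gamma)$ is uniform given $W$. Each $z^{(n)}$ is uniform and independent of the instance and $(\pi,\gamma)$. This proves privacy and server symmetry.

Finally, translate the segment indices of all messages by $z^{(n)}-z^{(1)}$. This turns the answer of server $1$ into that of server $n$, up to order. It preserves the distribution of the messages, and it only permutes the segments of each linear combination in $\bV$. Hence~\eqref{eq:strong} holds.
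\end{proof}

\subsection{Achievability Proof for Theorem~\ref{thm:I}(b)}

As in~\cite{WHS}, the gain comes from sending an empty query more often. Here the positions served by two blocks make this possible.

Let $\F$ be a finite extension of $\F_q$ with $|\F|>N$, and take $m$ divisible by $(N-1)[\F:\F_q]$. Write $Z_a$ as $N-1$ vectors $Z_{a,1},\dots,Z_{a,N-1}$ of equal length over $\F$, and put $Z_a[x]=\sum_{k=1}^{N-1}Z_{a,k}x^k$.

A \emph{pattern} $(b,B,0)$ or $(b,B,*)$, with $B\subseteq[r]\setminus\{b\}$, generates points $z^{(1)},\dots,z^{(N)}\in\F^r$ as follows. The points agree outside coordinate $b$. Their common coordinates are independent uniform nonzero elements on $B$, and are zero elsewhere. Their $b$th coordinates form a uniformly random sequence of $N$ distinct elements, which includes zero for $(b,B,0)$ and avoids zero for $(b,B,*)$.

Each position $j$ has a weighted list of patterns. If $b$ is the first block serving $j$, list $(b,B,0)$ with weight $N(N-1)^{|B|}$ for every $B\subseteq[r]\setminus\{b\}$. These weights sum to $N^r$. If a second block $b'$ serves $j$, replace the entry $(b,\{b'\},0)$ with
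\[
(b',\emptyset,0)\ \text{ of weight }N
\qquad\text{and}\qquad
(b,\{b'\},*)\ \text{ of weight }(N-1)^2.
\]
This raises the sum by $1$. The total weight of all $K$ lists is thus $\Omega=KN^r+d$.

\medskip
\textbf{Protocol B:}

\emph{\textbf{Step 1:}} Choose a position and a pattern from its list, with probability equal to the weight divided by $\Omega$. Draw $(\pi,\gamma)$ for this position and the block named first in the pattern. Independently, generate $z^{(1)},\dots,z^{(N)}$ from the pattern.

\emph{\textbf{Step 2:}} If $z^{(n)}=0$, server $n$ receives an empty query and returns nothing. Otherwise it receives $(\pi,\gamma,z^{(n)})$ and returns $\sum_{a=1}^rZ_a[z^{(n)}_a]$.

\begin{lemma}\label{lem:B}
For any $r$ blocks that serve $d$ positions twice and the others once, and that satisfy (P1) and (P2), Protocol~B is recoverable, private, and server-symmetric, and its rate is at least $R(r)\bigl(1+d/(KN^r)\bigr)$.
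\end{lemma}

\begin{proof}
Let $b$ be the chosen block, and read an empty answer as zero. The answers are the values, at $N$ distinct points, of the polynomial $Z_b[x]$ plus a constant. Interpolation gives $Z_b$, and (P1) gives $X_W$. The points $z^{(n)}$ are exchangeable, so the protocol is server-symmetric.

Fix $n$. Under $(b,B,0)$, the support of $z^{(n)}$ is $B$ with probability $1/N$, and $B\cup\{b\}$ otherwise. Before the replacement, a list therefore gives weight $(N-1)^{|U|}$ to each support $U\subseteq[r]$. The replaced entry gave $N-1$ to $\{b'\}$ and $(N-1)^2$ to $\{b,b'\}$. The two new entries give the same amounts, plus $1$ to $\emptyset$. So every list gives weight $(N-1)^{|U|}$ to every nonempty $U$.

Given the pattern and its own support, $z^{(n)}$ is uniform. Given $\bW=w$, the query $(\pi,\gamma,z)$ can arise only from the position $\pi^{-1}(w)$. By (P2), if $z$ has support $U\neq\emptyset$, then
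\[
\mathbb{P}\bigl(\bQ_n=(\pi,\gamma,z)\mid\bW=w\bigr)
=\frac{(N-1)^{|U|}}{\Omega}\cdot\frac{1}{(K-1)!\,(q-1)^K\,(|\F|-1)^{|U|}}.
\]
This does not depend on $w$, and so neither does the probability of the empty query. This proves privacy.

For every instance, each server returns $L/(N-1)$ bits with probability $K(N^r-1)/\Omega$, and nothing otherwise. Hence
\[
\frac LD\geq\frac{(N-1)\,\Omega}{NK(N^r-1)}=R(r)\left(1+\frac{d}{KN^r}\right).\qedhere
\]
\end{proof}

Taking $d=r(M+1)-K$ completes the proof of Theorem~\ref{thm:I}.

\section{The PIR-CSI--II Problem}

\subsection{Converse Proof for Theorem~\ref{thm:II}}

Since $M\geq 2$, the demand is independent of $\bY$. Lemma~\ref{lem:basic} with $\bV=\bY$ then gives $D\geq L$ and $D'\geq L$ for every protocol.

It remains to treat strongly symmetric protocols with $3\leq M\leq K-1$. Fix an admissible tuple. By privacy, for each $w\in[K]$ its first entry $Q_1$ is also the first entry of a tuple admissible for some instance $(w,S_w,C_w)$. Let $\bY_w$ be the side information of that instance. In place of the case analysis of~\cite{HKS18,KKHS}, we show that there are $v\neq w$ with
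\begin{equation}\label{eq:supports}
S_v\setminus\{v,w\}\neq S_w\setminus\{v,w\}.
\end{equation}
Suppose not, and pick $v\in S_1\setminus\{1\}$ and $w\notin S_1$. Comparing $S_1$ with $S_w$ gives $v\in S_w$, and comparing $S_1$ with $S_v$ gives $w\notin S_v$. The two sides of~\eqref{eq:supports} then have sizes $M-1$ and $M-2$, a contradiction.

Take $v,w$ as in~\eqref{eq:supports}. The two sets there are different, and they are nonempty because $M\geq 3$. So every nontrivial linear combination of $\bY_v$ and $\bY_w$ involves a message other than $\bX_v$ and $\bX_w$. Thus $\bX_w$ lies outside the span of $\bX_v,\bY_v,\bY_w$, and is independent of them. Applying Lemma~\ref{lem:basic} and~\eqref{eq:strong} to the tuples for $v$ and for $w$, respectively, gives
\[
NH(\bA_1|\bY_v)\geq L+H(\bA_1|\bX_v,\bY_v),
\qquad
NH(\bA_1|\bX_v,\bY_v,\bY_w)\geq L.
\]
For the original tuple, therefore, $\sum_nH(\bA_n)=NH(\bA_1)\geq L+L/N$. Averaging over the tuples gives $D\geq L+L/N$. \qed

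\subsection{Achievability Proof for Theorem~\ref{thm:II}}

We reuse Protocols~A and~B with different blocks. The construction of~\cite{HKS18} takes two blocks of size $M-1$ or two of size $M$, depending on $M$. We take one of each size: $P_1=[M]$ serves the positions $j\leq M$, and $P_2=[M-1]$ serves the positions $j\geq M$.

If block $b$ serves $j$, then $|P_b\cup\{j\}|=M$. Draw $\pi$ uniformly subject to $\pi(j)=W$ and $\pi(P_b\cup\{j\})=S$. Draw $\gamma$ as before, except that $\gamma_W$ is uniform on $\F_q^\times\setminus\{c_W\}$, which is nonempty because $q\geq 3$. Then $Z_b-Y$ equals $(\gamma_W-c_W)X_W$ if $b=1$, and $-c_WX_W$ if $b=2$. This gives (P1). Property (P2) holds because $(S,C)$ is uniform given $W$, and $\gamma_W$ is uniform on $\F_q^\times$ after averaging over $c_W$.

\emph{Case of $3\leq M\leq K-1$:} We have $r=2$, and only the position $M$ is served twice, so $d=1$. Lemmas~\ref{lem:A} and~\ref{lem:B} give the rates in parts (a) and (b), respectively.

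\emph{Case of $M=K$:} The block $P_1$ alone serves every position. Lemma~\ref{lem:A} with $r=1$ gives the rate $1$.

\emph{Case of $M=2$:} The block $P_2=\{1\}$ alone serves every $j\geq 2$. Let it also serve $j=1$, requiring in that case only that $\pi(1)=W$. Its super-message is then $\gamma_WX_W$, so (P1) and (P2) still hold. Lemma~\ref{lem:A} with $r=1$ gives the rate $1$. \qed

\end{document}
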